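# Sharp accuracy limits for estimating the Frobenius-norm condition number of the matrix exponential using low-rank Fréchet derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krylov subspace methods evaluate the Fréchet derivative $L_f(A,E)$ cheaply when $E$ has low rank, and condition estimation is one of their motivations. We determine the worst-case accuracy of such estimates for the exponential in the Frobenius norm, up to absolute constants. Let $A\in\mathbb C^{n\times n}$ have two-norm at most $\tau$, where $\tau\ge1$. Some rank-one direction attains the condition number up to a factor $4\sqrt\tau$, and a randomized algorithm reaches a factor $27\sqrt\tau$ with $O(\tau^3\log(2n\tau))$ products with $A$ and $A^H$. The order $\sqrt\tau$ is optimal in two senses. For an absolute constant $c>0$, there are matrices for which all directions of rank at most $cn/\tau^2$ fall short by a factor $c\sqrt\tau$. Moreover, any randomized matrix-vector algorithm that achieves the factor $c\sqrt\tau$ for all such $A$ needs at least $c\sqrt{n/\tau}/(\tau+\log n)$ products.

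## 1 Introduction

The sensitivity of a matrix function $f(A)$ is described by its Fréchet derivative. For $f$ analytic near the spectrum of $A\in\mathbb C^{n\times n}$, this is the linear map

$$L_f(A,E)=\frac1{2\pi i}\oint f(\zeta)(\zeta I-A)^{-1}E(\zeta I-A)^{-1}\,d\zeta. \tag{1}$$

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the two-norm, the Frobenius norm and the nuclear norm, and put

$$\gamma_k=\max\{\|L_f(A,E)\|_F:\ \|E\|_F=1,\ \operatorname{rank}E\le k\},\qquad \gamma=\gamma_n .$$

Then $\gamma$ is the absolute condition number of $f(A)$ in the Frobenius norm. It is usually estimated by a power iteration on $n\times n$ matrices [1], [2, Chap. 3], which is too expensive when $n$ is large.

Kandolf, Koskela, Relton and Schweitzer [3], and independently Kressner [4], developed Krylov methods that approximate $L_f(A,E)$ in factored form when $E$ has low rank. Condition estimation is the first application named in [3]. Bujanović and Kressner [5] pursued it with random rank-one directions, obtaining upper estimates that can exceed $\gamma$ by a factor growing with $n$. Other matrix-free methods treat the conditioning of $f(A)b$ [6] or the action $L_f(A,E)b$ [7].

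For normal $A$ one has $\gamma_1=\gamma$. In general, splitting the singular value decomposition of $E$ gives $\gamma\le\lceil n/k\rceil^{1/2}\gamma_k$. We know of no earlier sharp comparison, and of no lower bound specific to estimating $\gamma$ from matrix-vector products.

Our goal is to find out how far the approach of [3] can be taken for this application. For the exponential and $\|A\|\le\tau$, the answer is a factor of order $\sqrt\tau$. Rank-one directions already achieve it. In the worst case, neither directions of rank up to $cn/\tau^2$ nor other algorithms using far fewer than $\sqrt n$ products (for fixed $\tau$) do better.

The paper is organized as follows. Section 2 proves the upper bounds. Section 3 constructs matrices for which low-rank directions fail, and section 4 derives the lower bound for matrix-vector algorithms. Section 5 treats the logarithm and other non-rational functions, and section 6 concludes.

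Arithmetic is exact throughout. Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change between occurrences. An algorithm *estimates $\gamma$ within a factor $\alpha$* if, for each admissible input, its output satisfies $\widehat\gamma\le\gamma\le\alpha\widehat\gamma$ with probability at least $0.9$.

## 2 Estimating the condition number from rank-one directions

### 2.1 A dimension-free bound

We abbreviate $L=L_f(A,\cdot)$ and introduce

$$\beta=\max_{\|y\|=\|z\|=1}\|L(yz^H)\|_* .$$

The next lemma is a standard duality argument. Closely related formulas for norms of elementary operators are due to Timoney [8].

**Lemma 1.** *We have $\gamma\le\beta$, and $\beta$ is the absolute condition number in the two-norm.*

*Proof.* By (1), $\operatorname{tr}(FL(E))=\operatorname{tr}(L(F)E)$, so the adjoint of $L$ is $L^*(F)=L(F^H)^H$. By the singular value decomposition, $\beta$ is the operator norm of $L$ induced by $\|\cdot\|_*$, and hence also that of $L^*$. Since $\gamma^2$ is an eigenvalue of $L^*L$, we get $\gamma^2\le\beta^2$. The second claim follows because $\|\cdot\|$ and $\|\cdot\|_*$ are dual. ∎

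For the rest of this section, let $f=\exp$, $\|A\|\le\tau$ and $\tau\ge1$. Put $m=\lceil8\tau\rceil\le9\tau$ and truncate the Taylor series:

$$\widetilde L(E)=\sum_{i=0}^{m-1}B_iED_i,\qquad B_i=(A/\tau)^i,\qquad D_i=\tau^i\sum_{j=0}^{m-1-i}\frac{A^j}{(i+j+1)!}.$$

Here $\|B_i\|\le1$ and $\|D_i\|\le e^\tau$. With respect to each of our three norms, the operator norm of $L-\widetilde L$ is at most

$$\sum_{s\ge m}\frac{\tau^s}{s!}\le e^{e\tau-m}\le\varepsilon:=e^{-5\tau}.$$

If $y$ and $z$ are right and left eigenvectors for an eigenvalue $\lambda$, then $L(yz^H)=e^\lambda yz^H$. Thus $\gamma_1\ge e^{-\tau}$, and

$$\sqrt\tau\,\varepsilon\le\gamma_1/54. \tag{2}$$

We write $\widetilde\beta$ for the analogue of $\beta$ with $\widetilde L$ in place of $L$.

**Theorem 2.** *For $f=\exp$, $\tau\ge1$ and $\|A\|\le\tau$, we have $\gamma_1\le\gamma\le\beta\le4\sqrt\tau\,\gamma_1$.*

*Proof.* The matrix $\widetilde L(yz^H)$ has rank at most $m$. Hence $\beta\le\widetilde\beta+\varepsilon\le\sqrt m(\gamma_1+\varepsilon)+\varepsilon$. Now apply (2) and Lemma 1. ∎

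### 2.2 Finding a good direction

Define the Krylov matrices $U(y)=[B_0y,\dots,B_{m-1}y]$ and $V(z)=[D_0^Hz,\dots,D_{m-1}^Hz]$. Their Gram matrices are $X(y)=U(y)^HU(y)$ and $Y(z)=V(z)^HV(z)$, and

$$\widetilde L(yz^H)=U(y)V(z)^H,\qquad \|\widetilde L(yz^H)\|_F^2=\operatorname{tr}\big(X(y)Y(z)\big).$$

For unit vectors, both Gram matrices have trace at most $M=me^{2\tau}$.

For $W\succ0$ put $h(W;X,Y)=\operatorname{tr}(WX)+\operatorname{tr}(W^{-1}Y)$. For all $U,V$ with $m$ columns,

$$2\|UV^H\|_*\le2\|UW^{1/2}\|_F\|VW^{-1/2}\|_F\le h(W;U^HU,V^HV). \tag{3}$$

Let $X,Y\succ0$ and take $U=X^{1/2}$, $V=Y^{1/2}$. Then equality holds in (3) at the geometric mean $W=X^{-1}\#Y$, the positive definite solution of $WXW=Y$. Consequently

$$\phi(X,Y):=\min_{W\succ0}h(W;X,Y)=2\|X^{1/2}Y^{1/2}\|_*\le2\sqrt{m\operatorname{tr}(XY)}. \tag{4}$$

We will use that the geometric mean is monotone in both arguments [9, Chap. 4].

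**Algorithm 1** (rank-one estimate of $\gamma$).

1. Set $\delta=\varepsilon^2/(3M)$, $X_0=Y_0=\delta I$ and $T=\lceil C_0\tau^2\rceil$, with a sufficiently large absolute constant $C_0$.
2. For $t=1,\dots,T$:
   - Compute $W_{t-1}=X_{t-1}^{-1}\#Y_{t-1}$.
   - Use the power method with random starts to find unit vectors $y_t,z_t$ at which the quadratic forms $\operatorname{tr}(W_{t-1}X(y))$ and $\operatorname{tr}(W_{t-1}^{-1}Y(z))$ reach at least half their maxima.
   - Set $X_t=X_{t-1}+X(y_t)$ and $Y_t=Y_{t-1}+Y(z_t)$.
3. Return $\widehat\gamma=0.98\,g$, where $g=\max_{s,t}\|\widetilde L(y_sz_t^H)\|_F$.

**Theorem 3.** *For $f=\exp$, $\tau\ge1$ and $\|A\|\le\tau$, Algorithm 1 estimates $\gamma$ within a factor $27\sqrt\tau$ using $O(\tau^3\log(2n\tau))$ products with $A$ and $A^H$.*

*Proof.* Both quadratic forms are positive semidefinite, and Horner's rule applies their matrices to a vector with $2m$ products. A random complex unit vector has squared component at least $1/(20nT)$ along a dominant eigenvector, except with probability at most $1/(20T)$. So with $O(\log(nT))$ steps each, all $2T$ power iterations succeed with probability at least $0.9$. This gives the stated cost. Assume from now on that they succeed.

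Let $\phi_t=\phi(X_t,Y_t)$ and $W_t=X_t^{-1}\#Y_t$. Since $h$ is linear in $(X,Y)$,

$$\phi_t\ge\phi_{t-1}+h\big(W_t;X(y_t),Y(z_t)\big).$$

Call step $t$ *stable* if $X_t\preceq2X_{t-1}$ and $Y_t\preceq2Y_{t-1}$. In that case monotonicity gives $W_{t-1}/\sqrt2\preceq W_t\preceq\sqrt2\,W_{t-1}$. The choice of $y_t,z_t$ and (3) then yield $\phi_t\ge\phi_{t-1}+\widetilde\beta/\sqrt2$.

Every other step at least doubles the nondecreasing quantity $\det X_t\det Y_t$. There are therefore at most $2m\log_2(1+TM/\delta)$ unstable steps, and this is at most $T/2$ for large $C_0$.

Finally, $\operatorname{tr}(X_TY_T)\le T^2(g^2+3\delta M)=T^2(g^2+\varepsilon^2)$. By (4),

$$\frac{T\widetilde\beta}{2\sqrt2}\le\phi_T\le2T\sqrt m\,(g+\varepsilon).$$

With (2), we obtain $\beta\le17\sqrt\tau\,g+18\sqrt\tau\,\varepsilon\le17\sqrt\tau\,g+\beta/3$. Hence $\gamma\le\beta\le27\sqrt\tau\,\widehat\gamma$. On the other hand, $\widehat\gamma\le0.98(\gamma_1+\varepsilon)\le\gamma$. ∎

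## 3 Matrices for which low-rank directions fail

We first construct maps $E\mapsto\sum_{s=1}^rF_sEF_s'$ that have norm of order $r$, but only of order $\sqrt r$ on matrices of low rank. We then realize them inside the derivative of the exponential at a matrix of norm $O(r)$.

### 3.1 Gaussian tuples

A *Gaussian tuple* $G=(G_1,\dots,G_r)$ consists of $d\times d$ matrices with independent, circular complex Gaussian entries of variance $1/d$. We write $G^H=(G_1^H,\dots,G_r^H)$.

We need a result of Haagerup and Thorbjørnsen [10, Thm. 3.3]. If $\|\sum_s a_s^Ha_s\|\le1$, $\|\sum_s a_sa_s^H\|\le1$ and $S=\sum_s a_s\otimes G_s$, then

$$\mathbb E\exp(tS^HS)\preceq e^{4t+4t^2/d}\,I\qquad(0\le t\le d/2). \tag{5}$$

The next lemma adapts the random quantum expanders of Hastings [11] and the separated families of Pisier [12] to our needs.

**Lemma 4.** *Let $r,N\ge1$ and $d\ge432(r+\log N)$. There are $r$-tuples $G^1,\dots,G^N$ of $d\times d$ matrices with the following properties. Let $F,F'$ be any of the tuples $G^j$, $(G^j)^H$, and call the pair* matched *if it consists of $G^j$ and $(G^j)^H$ for one $j$, in either order. Then, for all $\xi\in\mathbb C^r$:*

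*(a) $\|\sum_s\xi_sF_s\|\le12\|\xi\|$ and $\sum_s\|F_s\|_F^2\ge rd/2$.*

*(b) If the pair is not matched, or if $\operatorname{rank}E\le d/r$, then*

$$\Big\|\sum_s\xi_sF_sEF_s'\Big\|_F\le432\sqrt r\,\|\xi\|_\infty\|E\|_F .$$

*Proof. Step 1: compressions.* Let $G$ be a Gaussian tuple, and let $P,Q$ be fixed orthogonal projectors of ranks $k,l$. Then $d\sum_s\|QG_sP\|_F^2$ is a sum of $rkl$ independent standard exponential variables. By Chernoff's bound it exceeds $2rkl+2u$ with probability at most $e^{-u}$.

The function $(\sum_s\|U^HG_sV\|_F^2)^{1/2}$ is a seminorm in each of $U\in\mathbb C^{d\times l}$ and $V\in\mathbb C^{d\times k}$. Its maximum over the two-norm unit balls is at most twice its maximum over $\frac14$-nets, which can be chosen with at most $9^{2d(k+l)}$ pairs. For each pair, the tail bound applies through the projectors onto the ranges.

Take $u=6d(k+l)$ and sum over $k,l$. With probability at least $1-(e^d-1)^{-2}$, all projectors satisfy

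$$\sum_s\|QG_sP\|_F^2\le48\,(rkl/d+k+l). \tag{6}$$

This property is shared by $G^H$. For $k=l=1$ it gives the first part of (a). By Chebyshev's inequality, the second part fails with probability at most $4/(rd^2)$.

*Step 2: matched pairs.* Assume (6). Since $\|G_s\|\le12$, the left side of (6) is also at most $144\,r\min(k,l)$. It is therefore at most

$$144\,\big(rkl/d+\min(l,rk)+\min(k,rl)\big).$$

Let $X,Y\succeq0$ have decreasingly ordered eigenvalues $x_j,y_j$. Write $X=\int_0^\infty P_a\,da$ and $Y=\int_0^\infty Q_b\,db$, where the spectral projectors $P_a,Q_b$ have ranks $k(a),l(b)$. Then

$$\iint\min\big(l(b),rk(a)\big)\,da\,db=\sum_jy_jx_{\lceil j/r\rceil}\le\sqrt r\,\|X\|_F\|Y\|_F,$$

and likewise with the roles exchanged. If $\operatorname{rank}X\le d/r$, then also $(r/d)\operatorname{tr}X\operatorname{tr}Y\le\sqrt r\,\|X\|_F\|Y\|_F$. Integration thus gives

$$\sum_s\operatorname{tr}(YG_sXG_s^H)\le432\sqrt r\,\|X\|_F\|Y\|_F. \tag{7}$$

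Now let $\operatorname{rank}E\le d/r$ and let $H$ be arbitrary. Factor $E=E_1E_2^H$ and $H=H_1H_2^H$ by giving each factor the square roots of the singular values. Then

$$|\operatorname{tr}(H^HG_sEG_s^H)|\le\|H_1^HG_sE_1\|_F\,\|H_2^HG_sE_2\|_F .$$

Sum over $s$, use the Cauchy–Schwarz inequality, and apply (7) with $X=E_iE_i^H$ and $Y=H_iH_i^H$. This proves (b) for $(G,G^H)$. The same argument applies to $(G^H,G)$.

*Step 3: unmatched pairs.* Here we must bound

$$\psi(F,F')=\max_{\|\xi\|_\infty\le1}\Big\|\sum_s\xi_sF_s\otimes(F_s')^T\Big\|.$$

Note that $\psi(F,F')=\psi(F',F)=\psi(F^H,F'^H)$, and that restricting $\xi$ to $\{\pm1\}^r$ loses at most a factor $2$.

Fix $F$, put $M_F=\max_s\|F_s\|$, and let $G$ be a Gaussian tuple. Apply (5) with $t=d/2$ to each sign vector and take traces. For $Z=\psi(F,G)/(2M_F\sqrt r)$ this gives

$$\mathbb E\,e^{dZ^2/2}\le2^rd^2e^{3d}\le e^{6d}.$$

Thus $\mathbb P(Z>4)\le e^{-2d}$ and $\mathbb EZ\le\sqrt{12}$. In the same way, $\mathbb EM_G\le\sqrt{12}$. So independent Gaussian tuples satisfy $\mathbb E\psi(G,G')\le24\sqrt r$.

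For the pair $(G,G)$ we decouple. The map $b(F,F')=(F_s\otimes(F_s')^T)_s$ is bilinear, $\psi$ is a norm of $b$, and $\mathbb E\,b(G',G')=0$. The tuples $G^\pm=(G\pm G')/\sqrt2$ are independent Gaussian tuples, and

$$b(G,G)-b(G',G')=b(G^+,G^-)+b(G^-,G^+).$$

Jensen's inequality gives $\mathbb E\psi(G,G)\le48\sqrt r$. Hence $\psi(G,G)\le192\sqrt r$ with probability at least $3/4$.

Finally, choose the tuples one at a time. We require a new Gaussian tuple $G$ to satisfy (6), (a) and $\psi(G,G)\le192\sqrt r$. We also require $\psi(F,G)\le96\sqrt r$ whenever $F$ is an earlier tuple or its adjoint. The total failure probability is at most

$$(e^d-1)^{-2}+4/(rd^2)+1/4+2Ne^{-2d}<1,$$

so a suitable tuple exists. ∎

### 3.2 Realization by the exponential

For square matrices $A,A'$, let $\mathcal L_{A,A'}$ be the map (1) with $A'$ in the second resolvent. If $A=\bigoplus_aA_a$, then $L_f(A,\cdot)$ acts on block $(a,b)$ of $E$ by $\mathcal L_{A_a,A_b}$. Therefore

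$$\gamma=\max_{a,b}\|\mathcal L_{A_a,A_b}\|, \tag{8}$$

where norms of such maps are induced by $\|\cdot\|_F$. No block has larger rank than $E$, so $\gamma_k$ is at most the corresponding maximum over directions of rank at most $k$.

The construction has two ingredients. The eigenvalues $\lambda_s=2\pi is$, $s=1,\dots,r$, decouple from each other, because all divided differences of $\exp$ between two of them vanish. Two short, strongly damped Jordan chains then magnify one block of the spectral projectors until it dominates the rest.

Set

$$\mu=400\pi r,\qquad \ell=\lceil3\log_2r\rceil,\qquad w(\zeta)=\frac{\zeta+\mu}{2\mu},\qquad \omega=0.505,\qquad \Gamma=\frac{\omega^{-2\ell}}{12r}.$$

For $|\zeta|\le4\pi r$ we have $0.495\le|w(\zeta)|\le\omega$. Let $w_s=w(\lambda_s)$, and let $J$ be the $\ell\times\ell$ upper bidiagonal matrix with $-\mu$ on the diagonal and $2\mu$ above it.

Given a tuple $F$ from Lemma 4, let $\Lambda=\operatorname{diag}(\lambda_s)\otimes I_d$ and $B=r^{-1/2}[I_d,\dots,I_d]$. Let $D$ be the block column with blocks $(w_s/\omega)^{2\ell}F_s/(12\sqrt r)$. Define

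$$A(F)=\begin{bmatrix}J\otimes I_d&2\mu(e_\ell\otimes I_d)B&0\\0&\Lambda&2\mu D(e_\ell^T\otimes I_d)\\0&0&J^T\otimes I_d\end{bmatrix}.$$

Since $\|B\|,\|D\|\le1$, we have $\|A(F)\|\le5\mu\le6300r$. For $r\ge10$, the order of $A(F)$ is at most $3rd$, and $\Gamma\ge1$.

**Lemma 5.** *There are absolute constants $r_0\ge10$ and $C_1$ such that the following holds for $f=\exp$, $r\ge r_0$, tuples $F,F'$ from Lemma 4, and $\mathcal L=\mathcal L_{A(F),A(F')}$.*

*(a) If the pair is matched, then $\|\mathcal L\|\ge r\Gamma^2/4$.*

*(b) If the pair is not matched, or if $\operatorname{rank}E\le d/r$, then $\|\mathcal L(E)\|_F\le C_1\sqrt r\,\Gamma^2\|E\|_F$. This bound also holds for all $E$ if one or both matrices are replaced by $-\mu I$, of any order.*

*Proof.* Let $u=u(\zeta)=(1,w,\dots,w^{\ell-1})^T$, so that $2\mu(\zeta I-J)^{-1}e_\ell=w^{-\ell}u$. The resolvent $R(\zeta)$ of $A(F)$ has the off-diagonal blocks

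$$R_{12}=w^{-\ell}(u\otimes I)B(\zeta I-\Lambda)^{-1},\qquad R_{23}=w^{-\ell}(\zeta I-\Lambda)^{-1}D(u^T\otimes I),$$

$$R_{13}=\Gamma\,uu^T\otimes\sum_s\Big(\frac{w_s}{w}\Big)^{2\ell}\frac{F_s}{\zeta-\lambda_s}.$$

Put $\theta=(0.505/0.495)^\ell$. The choice of $\ell$ gives $\theta\le2r^{0.1}$ and $\omega^{-\ell}\ge r^{2.9}$. For $|\zeta|\le4\pi r$ we therefore have

$$\|u\|\le2,\qquad |w|^{-\ell}\le\theta\omega^{-\ell}\le C\Gamma/r. \tag{9}$$

We integrate over the circles $\mathcal C_0:|\zeta|=4\pi r$ and $\mathcal C_1:|\zeta+\mu|=\mu/2$. Inside $\mathcal C_0$, the only poles of $R$ are simple ones at the $\lambda_s$, with residues $P_s$. There $e^\zeta-1$ vanishes and has derivative $1$. With primes referring to $A(F')$, splitting $e^\zeta=(e^\zeta-1)+1$ on $\mathcal C_0$ gives

$$\mathcal L(E)=\sum_sP_sEP_s'+\frac1{2\pi i}\oint_{\mathcal C_0}RER'\,d\zeta+\frac1{2\pi i}\oint_{\mathcal C_1}e^\zeta RER'\,d\zeta. \tag{10}$$

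On $\mathcal C_0$ we have $|\zeta-\lambda_s|\ge2\pi r$, so Lemma 4(a) yields $\|R_{13}\|\le C\Gamma\theta^2r^{-1/2}$. By (9), all other blocks of $R$ have norm at most $C\Gamma/r^2$. Hence $\|R\|\le C\Gamma r^{-0.3}$, and the second map in (10) has norm at most $C\Gamma^2r^{0.4}$.

On $\mathcal C_1$ we have $|w|=1/4$, so $\|R\|\le Cr^{12}$, while $|e^\zeta|\le e^{-\mu/2}$. The third map in (10) thus has norm at most $C$.

The $(1,3)$ block of $P_s$ is $\Gamma u_su_s^T\otimes F_s$, where $u_s=u(\lambda_s)$. By (9), its other blocks have norm at most $C\Gamma/r$. Altogether,

$$\mathcal L=\Gamma^2(\Phi+\Delta),\qquad\|\Delta\|\le C\sqrt r,$$

where $\Phi(E)$ vanishes except for its $(1,3)$ block

$$\sum_s(u_su_s^T\otimes F_s)\,E_{31}\,(u_su_s^T\otimes F_s').$$

The resolvent of $-\mu I$ obeys the same bounds on both circles and has no pole inside $\mathcal C_0$. For this matrix the argument applies with $\Phi=0$, which proves the last claim of (b).

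Partition $E_{31}$ into $d\times d$ blocks $E^{bb'}$, with $0\le b,b'<\ell$. Block $(a,a')$ of the output is

$$\sum_{b,b'}\sum_sw_s^{\,a+b+b'+a'}F_sE^{bb'}F_s'.$$

Under the hypotheses of (b), Lemma 4(b) bounds its Frobenius norm by

$$432\sqrt r\,\omega^{a+a'}\sum_{b,b'}\omega^{b+b'}\|E^{bb'}\|_F .$$

The Cauchy–Schwarz inequality gives $\|\Phi(E)\|_F\le432\sqrt r\,(1-\omega^2)^{-2}\|E\|_F$, and (b) follows.

For (a), take $E^{00}=I_d/\sqrt d$ and all other entries of $E$ zero. Block $(0,0)$ of the output is $d^{-1/2}\sum_sF_sF_s^H$. Its Frobenius norm is at least $d^{-1}\sum_s\|F_s\|_F^2\ge r/2$. Hence $\|\mathcal L\|\ge\Gamma^2(r/2-C\sqrt r)$, which proves (a) for large $r_0$. ∎

**Theorem 6.** *Let $f=\exp$. There is an absolute constant $c>0$ such that, whenever $\tau\ge1$ and $1\le k\le cn/\tau^2$, some $A\in\mathbb C^{n\times n}$ with $\|A\|\le\tau$ satisfies*

$$\gamma\ge c\sqrt\tau\,\gamma_k .$$

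*Proof.* Let $r=\lfloor\tau/10^4\rfloor$. If $r<r_0$, the claim follows from $\gamma\ge\gamma_k$ for small $c$. Otherwise let $d=\lfloor n/(6r)\rfloor$, so that $d\ge432rk$ for small $c$. Take $G$ from Lemma 4 with $N=1$, and set

$$A=A(G)\oplus A(G^H)\oplus(-\mu I),$$

where the last block brings the order up to $n$. Lemma 5 and (8) give $\gamma\ge r\Gamma^2/4$ and $\gamma_k\le C_1\sqrt r\,\Gamma^2$. ∎

**Remark 7.** The two-norm, in which [3] states the condition number, behaves differently. Let $\beta_k$ be the maximum of $\|L(E)\|$ over $\|E\|\le1$ and $\operatorname{rank}E\le k$. For optimal $y,z$, there is a partial isometry $F$ of rank at most $m$ with $\widetilde\beta=\operatorname{tr}(F\widetilde L(yz^H))=z^H\widetilde L(F)y$. Thus $\beta_m\ge\beta-2\varepsilon\ge0.96\beta$.

Conversely, $\beta_k\le\sqrt k\,\gamma_k$, so the matrix of Theorem 6 satisfies $\beta\ge c\sqrt{\tau/k}\,\beta_k$. To come within a constant factor, rank of order $\tau$ is therefore sufficient in the two-norm, and in general necessary. In the Frobenius norm, no rank depending only on $\tau$ suffices. ⋄

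## 4 A lower bound for matrix-vector algorithms

Theorem 6 does not rule out inferring $\gamma$ from the Krylov data in some other way. We now consider all randomized, adaptive algorithms that access $A$ through products $Av$ and $A^Hv$, with unrestricted computation in between. These include any estimator built from the Lanczos, Arnoldi, two-sided and block methods of [3].

We reduce from set disjointness. Communication complexity has been applied to matrix-vector queries before [13], and conditioning Gaussian matrices on adaptive queries is standard [14]. The difficulty here is that a single answer consists of $n$ exact numbers. A random change of basis and a little noise leave only $O(q)$ informative numbers, of limited precision, in each of $q$ answers. The second half of the following proof is the argument of Bar-Yossef, Jayram, Kumar and Sivakumar [15].

**Lemma 8.** *Let $B_S$ and $B_T'$, for $S,T\subseteq\{1,\dots,N\}$, be two families of square matrices of norm at most $\tau$, each family of one fixed order. For $\sigma>0$ let*

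$$M=QB_SQ^H+\sigma Z,\qquad M'=Q'B_T'Q'^H+\sigma Z',$$

*where $Q,Q'$ are Haar unitary, $Z,Z'$ have standard complex Gaussian entries, and all are independent. Suppose an algorithm uses $q$ products with $M\oplus M'$ or its adjoint and, for all $S,T$, decides whether $S\cap T=\emptyset$ with probability at least $0.8$. Then*

$$q^2\log_2(1+\tau^2/\sigma^2)\ge N/100 .$$

*Proof.* Regard each query as one query to $M$ and one to $M'$. Let $\Pi$ consist of the random seed and all answers.

The answers are adaptively chosen linear measurements. Given $S,T$ and the past, the law of $M$ is therefore its original density, restricted to the affine space consistent with the answers and renormalized. The same holds for $M'$. In particular, the density of $\Pi$ factors as $a_S(\Pi)\,b_T(\Pi)$ with respect to a fixed measure.

*Step 1: the answers carry little information.* Let $(S,T)$ have any distribution. Consider a query $Mv$; the other kinds are symmetric. Let $\mathcal V$ and $\mathcal U$ be the spans of the earlier queries to $M$ and to $M^H$. We may assume that $\|v\|=1$ and $v\perp\mathcal V$. Let $\mathcal K$ be spanned by $v$ and by all earlier queries and answers for $M$ and $M^H$, so that $\dim\mathcal K\le2q-1$.

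Conjugation by a unitary matrix that fixes $\mathcal K$ pointwise preserves both the density of $M$ and the affine space. Given the past, the direction of the $\mathcal K^\perp$-component of $Mv$ is thus uniform, and independent of $S,T$ and the rest of $Mv$. The $\mathcal U$-component of $Mv$ is already known. Only the coordinates of $Mv$ in $\mathcal K\ominus\mathcal U$ and the length of its $\mathcal K^\perp$-component can be informative.

Condition also on $M_0=QB_SQ^H$. The $\mathcal U^\perp$-component of $Mv$ is then that of $M_0v$ plus fresh Gaussian noise of variance $\sigma^2$. Let $x$ list the coordinates of $M_0v$ in $\mathcal K\ominus\mathcal U$, followed by the length of its $\mathcal K^\perp$-component if $\mathcal K^\perp\ne\{0\}$. This vector has at most $2q$ entries, and $\|x\|\le\tau$.

The informative data can be generated from $x+\sigma g$, with $g$ standard Gaussian: for the squared length, add an independent scaled chi-squared variable to the squared modulus of the last entry. By the capacity of the Gaussian channel, each answer contributes at most $2q\log_2(1+\tau^2/\sigma^2)$ bits. Summing over the $2q$ answers bounds the mutual information:

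$$I(S,T;\Pi)\le\mathcal I:=4q^2\log_2(1+\tau^2/\sigma^2).$$

*Step 2: disjointness needs much information.* Let $\eta_1,\dots,\eta_N$ be independent fair bits. If $\eta_j=0$, exclude $j$ from $T$ and put it into $S$ with probability $1/2$. If $\eta_j=1$, exchange the roles. Given $\eta$, the pairs $\chi_j=(1_S(j),1_T(j))$ are independent, so

$$\sum_jI(\chi_j;\Pi\mid\eta)\le I(S,T;\Pi\mid\eta)\le\mathcal I .$$

Hence we can fix an index $j$ and values of all $\eta_i$, $i\ne j$, for which $I(\chi_j;\Pi\mid\eta_j)\le\mathcal I/N$.

The sets $S\setminus\{j\}$ and $T\setminus\{j\}$ are now independent and disjoint. Let $p_{ab}$ be the density of $\Pi$, averaged over these sets, when $\chi_j$ is set to $(a,b)$. The product form gives $p_{00}p_{11}=p_{01}p_{10}$.

Let $H(p,p')=(1-\int\sqrt{pp'})^{1/2}$ be the Hellinger distance. When a fair bit selects between $p$ and $p'$, a sample carries at least $H(p,p')^2$ bits about it [15]. Therefore

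$$H(p_{00},p_{11})^2=H(p_{01},p_{10})^2\le2H(p_{00},p_{01})^2+2H(p_{00},p_{10})^2\le4\mathcal I/N .$$

The total variation distance between $p_{00}$ and $p_{11}$ is at least $0.6$ by assumption, and at most $\sqrt2\,H(p_{00},p_{11})$. Thus $\mathcal I\ge0.045N$, which proves the lemma. ∎

**Theorem 9.** *There is an absolute constant $c>0$ with the following property. Let $f=\exp$ and $\tau\ge1$. If a randomized algorithm estimates $\gamma$ within a factor $c\sqrt\tau$ for every $A\in\mathbb C^{n\times n}$ with $\|A\|\le\tau$, using at most $q$ products with $A$ and $A^H$, then*

$$q\ge\frac{c\sqrt{n/\tau}}{\tau+\log n}.$$

*Proof.* Set

$$r=\lfloor\tau/10^4\rfloor,\qquad d=\lceil432(r+\log n)\rceil,\qquad N=\lfloor n/(6rd)\rfloor .$$

For small $c$ we may assume $r\ge r_0$, since no algorithm achieves a factor below $1$. We may also assume $N\ge1$. Otherwise the claimed bound is below $1$, while the inputs $\pm\tau I$ show that $q\ge1$.

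Take the tuples from Lemma 4. Let $B_S=\bigoplus_{j\in S}A(G^j)$ and $B_T'=\bigoplus_{j\in T}A((G^j)^H)$, padded with $-\mu I$ to orders $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Run the algorithm, for at most $q$ products, on the matrix $A=M\oplus M'$ of Lemma 8 with $\sigma=e^{-\tau}/(4n)$.

By Markov's inequality, the noise has norm at most $e^{-\tau}$ with probability at least $15/16$. In this event $\|A\|\le\tau$. The formula $L(E)=\int_0^1e^{sA}Ee^{(1-s)A}ds$ shows that $\gamma$ is $e^\tau$-Lipschitz on the ball $\|A\|\le\tau$, so the noise changes $\gamma$ by at most $1\le\Gamma^2$. Since $\gamma$ is invariant under unitary similarity, Lemma 5 and (8) give

$$\gamma\le(C_1\sqrt r+1)\Gamma^2\ \text{ if }S\cap T=\emptyset,\qquad \gamma\ge(r/4-1)\Gamma^2\ \text{ otherwise}.$$

For small $c$, the ratio of these thresholds exceeds $c\sqrt\tau$. The estimate then decides disjointness with probability at least $0.9\cdot\frac{15}{16}>0.8$. Lemma 8 yields $q^2(\tau+\log n)\ge cN$, and the claim follows from $N\ge cn/(\tau(\tau+\log n))$. ∎

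## 5 The case of the logarithm and other non-rational functions

If $f$ is rational of degree $m$, its divided difference $f[x,y]$ is a sum of $m$ products of univariate functions. Then $L_f(A,yz^H)$ has rank at most $m$, and Lemma 1 gives $\gamma\le\sqrt m\,\gamma_1$ for all $A$. We now show that rationality is necessary for such a uniform bound. The result covers the logarithm and the inverse fractional powers treated in [3].

**Theorem 10.** *Let $f$ be analytic and not rational on a domain $\Omega$ containing an open real interval $\mathcal J$, and let $\alpha\ge1$. There are $c,\tau>0$, depending on $f$, $\Omega$, $\mathcal J$ and $\alpha$, such that for all sufficiently large $n$:*

*(a) Some $A\in\mathbb C^{n\times n}$ with $\|A\|\le\tau$ and spectrum in $\mathcal J$ satisfies $\gamma>\alpha\gamma_k$ for all $k\le cn$.*

*(b) Estimating $\gamma$ within a factor $\alpha$, for all $A\in\mathbb C^{n\times n}$ with $\|A\|\le\tau$ and spectrum in $\Omega$, requires at least $c\sqrt n/\log n$ products with $A$ and $A^H$.*

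*Proof.* Fix $r$ with $r/2-2>\alpha(432\sqrt r+2)$, and fix $x_0\in\mathcal J$. The function $g(x)=f[x_0,x_0,x_0,x_0,x]$ is not rational.

For distinct $x_1,\dots,x_r\in\mathcal J$, the functions $g[\,\cdot\,,x_b]$ are linearly independent on $\mathcal J$, because a linear relation would express $g$ as a rational function. Adding at most $r$ further points of $\mathcal J$, we obtain a complex symmetric matrix $K=(g[x_a,x_b])_{a,b\ge1}$ of rank at least $r$. By the Takagi factorization, there is a matrix $H$ with $H^TKH=I_r$.

For a tuple $F$ from Lemma 4, let $D$ be the block column with blocks $\sum_sH_{as}F_s$. Let $B=[I_d,\dots,I_d]$ and $\Lambda=\operatorname{diag}(x_a)\otimes I_d$, and redefine

$$A(F)=\begin{bmatrix}x_0I_d&tB&0\\0&\Lambda&tD\\0&0&x_0I_d\end{bmatrix},\qquad t\ge1 .$$

Fix a contour that encloses the nodes and lies, with its interior, in $\Omega$. On it, the $(1,3)$ block of the resolvent is $t^2(\zeta-x_0)^{-2}B(\zeta I-\Lambda)^{-1}D$, and all other blocks are $O(t)$.

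By the contour formula for divided differences and $H^TKH=I_r$, the map $\mathcal L_{A(F),A(F')}$ differs by $O(t^3)$ from the map that places $t^4\sum_sF_sE_{31}F_s'$ in block $(1,3)$. Pairs involving the padding block $x_0I$ give maps of norm $O(t^2)$. All implied constants are independent of $d$ and $N$. Fix $t$ so large that these error terms are at most $t^4$.

The conclusions of Lemma 5 now hold with the lower bound $(r/2-1)t^4$ and the upper bound $(432\sqrt r+1)t^4$. Choose $\tau$, independently of $d$, with $\|A(F)\|\le\tau-1$. Part (a) follows as in Theorem 6, with $d=\lfloor n/(4r+4)\rfloor$.

For (b), the resolvents on the contour are bounded independently of $n$. So there is $\eta\in(0,1)$, independent of $n$, such that perturbations of norm at most $\eta$ keep the spectrum inside the contour and change $\gamma$ by at most $1$. Repeat the proof of Theorem 9 with

$$\sigma=\eta/(4n),\qquad d=\lceil432(r+\log n)\rceil,\qquad N=\lfloor n/((4r+4)d)\rfloor .$$

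Lemma 8 gives $q^2\log n\ge cn/\log n$. ∎

## 6 Conclusions

For the exponential of a matrix of norm at most $\tau$, rank-one Fréchet derivatives determine the Frobenius-norm condition number within a factor $O(\sqrt\tau)$, using a number of products that is logarithmic in $n$. In the worst case, this factor cannot be improved beyond a constant by raising the rank of the directions up to $cn/\tau^2$. For fixed $\tau$, any matrix-vector algorithm that improves it by a sufficiently large constant needs $\Omega(\sqrt n/\log n)$ products.

Our examples are strongly nonnormal, and their constants are large and not optimized. They limit what can be guaranteed and say nothing about typical matrices. We have not determined whether $\sqrt n$ in Theorem 9 can be replaced by $n$, or whether that theorem extends to the shifted linear solves used by rational Krylov methods.
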